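# Tagged pedestrian games on short horizons: a sharp bound on the equilibrium gap

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the tagged pedestrian game of Aurell and Djehiche, a crowd with forward stochastic dynamics competes with a crowd with backward stochastic dynamics. Their maximum principle yields an open-loop Nash equilibrium under concavity assumptions. This paper determines how far a short horizon $T$ can replace concavity. We assume additive controls with strongly convex cost, a state-independent diffusion for the forward crowd, and other coefficients with bounded Lipschitz derivatives. Then every solution of the Pontryagin system is an $\varepsilon$-Nash equilibrium, and an $\varepsilon$-Nash equilibrium always exists, with
$$\varepsilon=\exp\Big(-\frac{(\log\frac1T+\log\log\frac1T+O(1))^2}{2L^2T}\Big),\qquad T\to0 .$$
Here $L$ is the Lipschitz constant of the tagged velocity in the martingale integrand. The bound is sharp up to the $O(1)$ term. One planar game with smooth, deterministic, time-independent coefficients attains it, and has no open-loop equilibrium for any $T\le1$.

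**MSC 2020:** 49N90, 60H10, 91A15, 93E20

**Keywords:** tagged pedestrians; backward-forward stochastic differential equations; mean-field type games; approximate equilibria

## 1 Introduction

A tagged pedestrian must be at a given place at time $T$, and her starting point is an outcome of her plan. Aurell and Djehiche [3] describe her motion by a backward stochastic differential equation (BSDE) with solution $(Y,Z)$, and let a tagged crowd play against an ordinary, forward crowd. Their main theorem is a stochastic maximum principle. It certifies an equilibrium when the Hamiltonians are concave and the endpoint costs are convex.

Concavity is a severe requirement for nonlinear velocity fields. In forward games the usual substitute is a short horizon, on which the cost of effort dominates the nonlinear terms. For tagged pedestrians this substitute fails. The adjoint of a backward state behaves like a geometric Brownian motion, so it is unbounded on every horizon. Where it is large, the tagged pedestrian may profit from a random detour, and an opponent who wants to follow the detour destroys every equilibrium. This paper measures the size of that failure.

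### 1.1 Related work

#### 1.1.1 Existence of equilibria

Small-time solvability of Lipschitz backward-forward systems goes back to Antonelli [1]; see [5] for the mean-field case. Fujii [10] solves the Pontryagin system of a mean-field type game between forward populations for small $T$. Games between two backward players are studied in [2].

Results for long horizons rely on additional structure. Chen, Djehiche and Hamadène [6] use monotonicity and treat linear-quadratic games. Huang [11] recently proved well-posedness of mean field games with forward-backward states, for convex, monotone costs and dynamics that are linear in state and control. None of these existence results covers general nonlinear dependence of the velocity on $Z$.

#### 1.1.2 Counterexamples and borrowed tools

Forward games without equilibria appear in [6, 9, 15]. They are based on a failure of monotonicity, or on quadratic BSDE systems with path-dependent data. Closest to ours is Buckdahn's game without an open-loop value [14, Example 8.1], from which we take the idea of evading an opponent whose control is known. In our example both players also pay a strongly convex cost of effort. Without dependence on $Z$, this would restore equilibria on short horizons (Remark 1).

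Several tools are borrowed. The view of $Z$ as a second control comes from [13, 3]. The weight $1/(T-t)$ on $|Z_t|^2$ appears in the reachability condition of Bank, Soner and Voß [4]. The generator $L|z|$ is familiar from the ambiguity models of Chen and Epstein [7], and BSDEs are linearized as in [8]. Our interpolation inequality is proved by the Landau–Kallman–Rota argument [12].

### 1.2 Paper contribution and outline

The contribution is a pair of matching bounds under Assumptions (A1)–(A4) below. Theorem 1 removes concavity from the sufficiency result of [3] on short horizons, at the price of an explicit error, and constructs approximate equilibria. Theorem 2 shows that no choice of open-loop controls can avoid this error. To our knowledge both bounds are new.

Section 2 states the results. Section 3 presents the extremal game and shows that two of our restrictions on the model of [3] are needed. The proofs are in the appendices.

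## 2 The tagged pedestrian game

### List of symbols

- $T\in(0,1]$ – the horizon.
- $B$ – a $k$-dimensional Brownian motion, $k\ge1$. The filtration is the augmented one generated by $B$ and an independent $\sigma$-field $\mathcal F_0$.
- $\mathbb E_t$ – conditional expectation given $\mathcal F_t$.
- $\mathbb H^2$ – the progressive processes with $\|V\|^2:=\mathbb E\int_0^T|V_t|^2dt<\infty$, with inner product $\langle\cdot,\cdot\rangle$. Matrices carry the Frobenius norm.
- $w_t:=(T-t+T^2)^{-1}$, so that $(2T)^{-1}\le w_t\le\min\{T^{-2},(T-t)^{-1}\}$.
- $\Lambda_T:=\log\frac1T+\log\log\frac1T$ and $\varepsilon_r(T):=\exp\big(-(\Lambda_T+r)^2/(2L^2T)\big)$, for $r\in\mathbb R$ and small $T$.

### 2.1 Dynamics and preferences

Let $X$ and $Y$ be the positions in $\mathbb R^d$ of an ordinary and a tagged pedestrian. Write $S=(X,Y,Z)$ and $\mu_t=(\mathbb P_{X_t},\mathbb P_{Y_t})$. As in [3, Section 2.1], a velocity is the sum of a control and an interaction term:
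$$
\begin{aligned}
dX_t&=\big(u^x_t+b^x(t,S_t,\mu_t)\big)dt+\sigma_t\,dB_t,&X_0&=x_0,\\
dY_t&=\big(u^y_t+b^y(t,S_t,\mu_t)\big)dt+Z_t\,dB_t,&Y_T&=y_T.
\end{aligned}\tag{2.1}
$$
A feasible control of player $i\in\{x,y\}$ is a $U^i$-valued process in $\mathbb H^2$. The players minimize
$$
\begin{aligned}
J^x&=\mathbb E\Big[\int_0^T\big(c^x(u^x_t)+f^x(t,S_t,\mu_t)\big)dt+h^x(X_T,Y_T,\mu_T)\Big],\\
J^y&=\mathbb E\Big[\int_0^T\big(c^y(u^y_t)+f^y(t,S_t,\mu_t)\big)dt+h^y(X_0,Y_0,\mu_0)\Big].
\end{aligned}
$$
For $K,L>0$, the class $\mathcal G(K,L)$ consists of the games with the following properties.

**(A1)** $x_0\in L^2(\mathcal F_0)$, $y_T\in L^2(\mathcal F_T)$, and $\sigma\in\mathbb H^2$ is a given process.

**(A2)** $U^i\subset\mathbb R^d$ is nonempty, closed and convex. The function $c^i:\mathbb R^d\to\mathbb R$ grows at most quadratically, and $c^i-\frac12|\cdot|^2$ is convex.

**(A3)** The coefficients $b^i,f^i$ are progressive, $h^x$ is $\mathcal F_T$-measurable and $h^y$ is $\mathcal F_0$-measurable. All are square integrable at the zero state with $\mu=(\delta_0,\delta_0)$. They are differentiable in the state and Lions differentiable in the measures. Their derivatives are bounded by $K$ and are $K$-Lipschitz in the state, in the measures (for $W_2$), and in the extra variable of the Lions derivative.

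**(A4)** $b^y$ is $L$-Lipschitz in $z$.

No convexity is required of $b^i$, $f^i$ or $h^i$.

### 2.2 The Pontryagin system

For a coefficient $\varphi$ and a square-integrable random state $\xi$, let $\varphi[\xi]$ denote $\varphi$ evaluated at $\xi$ and at the corresponding pair of laws $\mu$. Let $\partial_s\varphi$ be the derivative in the state, and put $\partial_\mu\varphi=(\partial_{\mu^x}\varphi,\partial_{\mu^y}\varphi,0)$. With tildes denoting independent copies, define
$$
\begin{aligned}
D\varphi[\xi]\zeta&=\partial_s\varphi(\xi,\mu)\zeta+\tilde{\mathbb E}\big[\partial_\mu\varphi(\xi,\mu)(\tilde\xi)\,\tilde\zeta\big],\\
D^*\varphi[\xi]p&=\partial_s\varphi(\xi,\mu)^\top p+\tilde{\mathbb E}\big[\partial_\mu\tilde\varphi(\tilde\xi,\mu)(\xi)^\top\tilde p\big].
\end{aligned}
$$
By Fubini's theorem these operators are adjoint in $L^2(\Omega)$. For scalar $\varphi$, let $\nabla\varphi[\xi]=D^*\varphi[\xi]1$.

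Put $b=(b^x,b^y)$ and $p^i=(p^{ix},p^{iy})$. The state gradient of player $i$'s Hamiltonian is
$$\mathcal H^i_t=(\mathcal H^{ix}_t,\mathcal H^{iy}_t,\mathcal H^{iz}_t)=D^*b[S_t]p^i_t-\nabla f^i[S_t].\tag{2.2}$$
Let $\eta^x_T$ be the $x$-component of $\nabla h^x[X_T,Y_T]$, let $\eta^y_0$ be the $y$-component of $\nabla h^y[X_0,Y_0]$, and set $\eta^x_0=\eta^y_T=0$. The adjoint equations and maximum conditions of [3] read
$$
\begin{aligned}
dp^{ix}_t&=-\mathcal H^{ix}_tdt+q^i_t\,dB_t,&p^{ix}_T&=-\eta^i_T,\\
dp^{iy}_t&=-\mathcal H^{iy}_tdt-\mathcal H^{iz}_t\,dB_t,&p^{iy}_0&=\eta^i_0,
\end{aligned}\tag{2.3}
$$
$$u^i_t=\alpha^i(p^{ii}_t),\qquad\alpha^i(p):=\operatorname*{argmax}_{v\in U^i}\{p\cdot v-c^i(v)\}.\tag{2.4}$$
We call $u=(u^x,u^y)$ a *Pontryagin pair* if (2.1)–(2.4) hold for some $S,p^i,q^i\in\mathbb H^2$.

### 2.3 The equilibrium gap

The *regret* of a feasible pair and the *equilibrium gap* of a game are
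$$\mathcal R(u)=\max_{i}\ \sup_{v\text{ feasible}}\big\{J^i(u^i;u^{-i})-J^i(v;u^{-i})\big\},\qquad\Gamma=\inf_u\mathcal R(u).$$
Thus $u$ is an $\varepsilon$-Nash equilibrium when $\mathcal R(u)\le\varepsilon$, and an equilibrium in the sense of [3] when $\mathcal R(u)=0$.

**Theorem 1.** *There are $C,T_0>0$, depending only on $K,L,d,k$, such that for every $T\le T_0$ and every game in $\mathcal G(K,L)$, equation (2.1) is uniquely solvable for each feasible pair, and:*

*(a) every Pontryagin pair has regret at most $\varepsilon_{-C}(T)$;*

*(b) some feasible pair has regret at most $\varepsilon_{-C}(T)$.*

The pair in (b) is obtained by Picard iteration on a truncated Pontryagin system.

**Theorem 2.** *Let $d=2$ and $L>0$. There is a game in $\mathcal G(K_L,L)$, for some $K_L$, whose coefficients are smooth, deterministic and independent of $t$, $T$ and $\mu$, with the following properties.*

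*(a) For every $T\in(0,1]$ it has a Pontryagin pair, but $\Gamma>0$. In particular, it has no Nash equilibrium.*

*(b) There is a constant $C$ such that $\Gamma\ge\varepsilon_C(T)$ for all small $T$.*

The two theorems together give the following.

**Corollary 3.** *Let $d=2$ and $K\ge K_L$, and let $\Gamma^*(T)$ be the supremum of the gap over $\mathcal G(K,L)$. Then*
$$L\sqrt{2T\log\frac1{\Gamma^*(T)}}=\log\frac1T+\log\log\frac1T+O(1),\qquad T\to0.$$
*The same holds for the supremum of the regrets of Pontryagin pairs.*

**Remark 1.** If no coefficient depends on $z$, the pair in Theorem 1(b) is an exact equilibrium for small $T$; see the end of Appendix B. The gap is therefore caused by $Z$.

## 3 Examples

### 3.1 A tagged pedestrian and a follower

Split the plane into the direction along a corridor ($\parallel$) and the lateral direction ($\perp$). Take $x_0=y_T=0$ and $U^x=U^y=\{0\}\times[-1,1]$, and write $u^x=(0,u)$, $u^y=(0,v)$. Fix a coordinate vector $e\in\mathbb R^k$ and put $\beta=e\cdot B$.

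Let $\psi$ be a mollification of $\max\{|r|,\frac14\}$ that is even, convex, constant near $0$, and equal to $|r|$ for $|r|\ge\frac12$. Define
$$g(z^\parallel,z^\perp)=L\Big(\psi\big(\sqrt{|e+z^\parallel|^2+|z^\perp|^2}\big)-1\Big).$$
This function is smooth, convex and $L$-Lipschitz, with bounded derivatives of all positive orders. The dynamics are
$$
\begin{aligned}
dX^\parallel_t&=0,&dY^\parallel_t&=g(Z^\parallel_t,Z^\perp_t)\,dt+Z^\parallel_t\cdot dB_t,\\
dX^\perp_t&=u_t\,dt,&dY^\perp_t&=v_t\,dt+Z^\perp_t\cdot dB_t.
\end{aligned}\tag{3.1}
$$
The system is triangular and Lipschitz, so it is uniquely solvable on every horizon.

Let $\chi$ be smooth and compactly supported, with $\chi(r)=r^2/2$ on $[-1,1]$. Choose
$$c^i=\tfrac12|\cdot|^2,\qquad f^x=-f^y=\chi(x^\perp-y^\perp),\qquad h^x=0,\qquad h^y=y^\parallel.$$
The ordinary pedestrian tries to stay in the tagged pedestrian's lane. She tries to avoid him, and prefers to start far back in the corridor. Since $|X^\perp_t|\le t$ and $|Y^\perp_t|\le T-t$, the costs are
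$$
\begin{aligned}
J^x&=\tfrac12\|u\|^2+\tfrac12\|X^\perp-Y^\perp\|^2,\\
J^y&=\tfrac12\|v\|^2-\tfrac12\|X^\perp-Y^\perp\|^2-\Phi(v),
\end{aligned}\tag{3.2}
$$
where $\Phi(v)=-\mathbb EY^\parallel_0$. Note that $\Phi(-v)=\Phi(v)$.

This is the game of Theorem 2. The first lemma turns a profitable detour into an equilibrium gap, and the second supplies the detour.

**Lemma 3.1.** *Let $T\le1$, and consider the costs (3.2) with any even functional $\Phi$. Suppose that $G,\gamma>0$ satisfy:*

*(i) $\Phi(v^0)-\frac12\|v^0\|^2\ge G$ for some feasible $v^0$;*

*(ii) $\Phi(v)\le\frac18\|v\|^2+\gamma\|Z^\perp\|$ for every feasible $v$.*

*Then $\Gamma\ge2^{-37}G^8\gamma^{-14}$.*

**Lemma 3.2.** *For $\Phi(v)=-\mathbb EY_0^\parallel$ and every $T\le1$, conditions (i) and (ii) hold with some $G,\gamma>0$. There is a constant $C$ such that, for small $T$, they hold with $G=\varepsilon_C(T)$ and $\gamma^2=\varepsilon_{-C}(T)$.*

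The rate has a simple informal explanation. A random sidestep taken at time $T-\delta$ must be undone by time $T$, at a cost proportional to $1/\delta$. It pays off once the adjoint $\exp(-L\beta_t-L^2t/2)$ reaches that level, which has probability roughly $\exp\big(-\log^2(1/\delta)/(2L^2(T-\delta))\big)$. The best $\delta$ is of order $T/\log(1/T)$, and this produces the iterated logarithm.

### 3.2 Two restrictions that cannot be removed

The model of [3] allows an initial cost whose gradient is only square integrable, and a forward diffusion that depends on $Z$. With either feature, the gap can be as large as a power of $T$.

**Proposition 4.** *There is $c>0$, depending only on $L$, such that the following holds for all $T\le1$.*

*(a) Suppose that $\mathcal F_0$ carries a variable $\xi$ with $\mathbb P(\xi>r)=r^{-3}$ for $r\ge1$. If $h^y$ in Section 3.1 is replaced by $\xi y^\parallel$, then $\Gamma\ge cT^{32}$.*

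*(b) There is a game with $\Gamma\ge cT^{10}$ that satisfies (A1)–(A4), with constants independent of $T$, except that $\sigma$ is a fixed smooth function of $z$ with bounded derivatives.*

## 4 Concluding remarks and research perspectives

Under (A1)–(A4), a short horizon replaces concavity up to an error smaller than every power of $T$. This supports the use of the Pontryagin system in nonlinear tagged pedestrian models on short horizons. Smoothness and a small $T$ cannot, however, give an exact existence or sufficiency theorem.

The lower bound concerns the equilibrium notion of [3], in which both players use open-loop controls adapted to a common filtration. It holds for every $\mathcal F_0$ and every $k$, so additional public randomness of this kind does not help. Private randomization and feedback strategies are not covered. The sharp rate for $d=1$, and the sharp powers in Proposition 4, are not determined here.

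## Appendix A. Three estimates

Constants $C$ may change from line to line. They, and the meaning of "small $T$", depend only on $K,L,d,k$ and any parameters named in the statement. For fixed $r,n$ and small $T$, the definition of $\varepsilon_r=\varepsilon_r(T)$ gives
$$\varepsilon_{r+1}\le T^n\varepsilon_r,\qquad\varepsilon_r^8\,\varepsilon_{-r}^{-7}\ge\varepsilon_{15r}.\tag{A.1}$$

**Lemma A.1.** *Let $\phi\in\mathbb H^2$, let $dY=\phi\,dt+Z\,dB$ with $Y_T=0$, and put $A_t=\mathbb E_t\int_t^TY_sds$. Then*
$$\mathbb E|Y_t|^2\le(T-t)\|\phi\|^2,\qquad\mathbb E\int_0^T\frac{|Z_t|^2}{T-t}dt\le\|\phi\|^2,\qquad\|Z\|^4\le16\|A\|\|\phi\|^3.$$

*Proof.* Since $Y_t=-\mathbb E_t\int_t^T\phi_sds$, we have $\mathbb E|Y_t|^2\le(T-t)\,\mathbb E\int_t^T|\phi_s|^2ds$. For $t<T$, Itô's formula gives
$$\frac{\mathbb E|Y_t|^2}{T-t}-\frac{\mathbb E|Y_0|^2}{T}=\mathbb E\int_0^t\Big(\Big|\frac{Y_s}{T-s}+\phi_s\Big|^2-|\phi_s|^2+\frac{|Z_s|^2}{T-s}\Big)ds.$$
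These two facts imply the first two claims.

Extend $Y$, $\phi$ and $A$ by zero after $T$. Then $\mathbb E_tY_s=Y_t+\mathbb E_t\int_t^s\phi_rdr$ for all $s\ge t$. Integration over $s\in[t,t+h]$ yields
$$A_t-\mathbb E_tA_{t+h}=hY_t+\mathbb E_t\int_0^h(h-r)\phi_{t+r}\,dr.$$
Hence $\|Y\|\le\frac2h\|A\|+\frac h2\|\phi\|$ for all $h>0$, so $\|Y\|^2\le4\|A\|\|\phi\|$. Finally, Itô's formula for $|Y|^2$ gives $\|Z\|^2\le2\|Y\|\|\phi\|$. ∎

**Lemma A.2.** *For a game in $\mathcal G(K,L)$ and small $T$, equation (2.1) has a unique solution $S\in\mathbb H^2$ for each feasible pair. Differences of solutions satisfy*
$$\mathbb E\int_0^Tw_t|\Delta S_t|^2dt\le8\|\Delta u\|^2,\qquad\|\Delta S\|^2+\sup_t\mathbb E\big[|\Delta X_t|^2+|\Delta Y_t|^2\big]\le CT\|\Delta u\|^2.$$

*Proof.* Let $S(\phi)$ solve (2.1) with the two drifts replaced by $\phi=(\phi^x,\phi^y)\in\mathbb H^2$. Then $\mathbb E|\Delta X_t|^2\le T\|\Delta\phi^x\|^2$. With Lemma A.1 and the bounds on $w$, this gives
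$$\mathbb E\int_0^Tw_t|\Delta S_t|^2dt\le2\|\Delta\phi\|^2,\qquad\|\Delta S\|^2\le4T\|\Delta\phi\|^2.$$
So the map $\phi\mapsto u+b[S(\phi)]$ has Lipschitz constant at most $C\sqrt T\le\frac12$. Its unique fixed point satisfies $\|\Delta\phi\|\le2\|\Delta u\|$, and the claims follow. ∎

**Lemma A.3.** *Let $M\ge1$ and $\kappa\in(0,1]$. Suppose that $dP=a\,dt+\Sigma\,dB$, where*
$$|P_0|\le M,\qquad|a|\le M(1+|P|),\qquad|\Sigma|\le(L+MT)|P|+M.$$
*Then, for small $T$,*
$$\mathbb E\int_0^T(1+|P_t|)^2\,\mathbf 1_{\{1+|P_t|>\kappa w_t\}}dt\le\varepsilon_{-C}.$$

*Proof.* Put $L'=L+MT$ and $V=1+M/L+\sqrt{1+|P|^2}$. Then $V\ge1+|P|$ and $|\Sigma|\le L'V$. As a function of $P$, $\log V$ has gradient of norm at most $1/V$ and Hessian bounded above by $CV^{-2}I$.

By Itô's formula, $\log V_t\le C_1+N_t$, where $N$ is a continuous martingale with $N_0=0$ and quadratic variation at most $L'^2t$. Therefore
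$$\mathbb EV_t^m\le\exp(mC_1+m^2L'^2t/2),\qquad m\ge0.$$
Let $\ell=\log(1/T)$ and $\lambda_t=\log(\kappa w_t)-C_1$. For small $T$ and $0<t\le T$, we have $\lambda_t\ge\ell/2$ and $m:=\lambda_t/(L'^2t)\ge2$. Thus
$$\mathbb E\big[V_t^2\mathbf 1_{\{V_t>\kappa w_t\}}\big]\le(\kappa w_t)^{2-m}\,\mathbb EV_t^m\le T^{-4}\exp\Big(-\frac{\lambda_t^2}{2L'^2t}\Big).\tag{A.2}$$
Write $t=T(1-\theta)$, so that $\lambda_t=\ell-\log(\theta+T)-C_2$. Use $(1-\theta)^{-1/2}\ge1+\theta/2$, and then $\log x\le x$ at $x=\ell(\theta+T)/4$, to get
$$\lambda_t\sqrt{T/t}\ \ge\ \lambda_t+\ell\theta/4\ \ge\ \ell+\log\ell-C_3\ =\ \Lambda_T-C_3.$$
Since $T\Lambda_T\to0$, we also have $(L/L')(\Lambda_T-C_3)\ge\Lambda_T-C_3-1$ for small $T$. So (A.2) is at most $T^{-4}\varepsilon_{-C_3-1}$. Integrate over $t$ and apply (A.1). ∎

## Appendix B. Proof of Theorem 1

For a random vector $\zeta$, put $|\zeta|_*=|\zeta|+(\mathbb E|\zeta|^2)^{1/2}$. For a coefficient $\varphi$, put
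$$\Delta\varphi=\varphi[\xi+\zeta]-\varphi[\xi],\qquad r_\varphi=\Delta\varphi-D\varphi[\xi]\zeta.$$
Assumption (A3) and integration along the segment from $\xi$ to $\xi+\zeta$ give
$$|\Delta\varphi|\le C|\zeta|_*,\qquad|r_\varphi|\le C\min\{|\zeta|_*,|\zeta|_*^2\}.\tag{B.1}$$
Assumption (A3) also gives
$$|D^*\varphi[\xi]p|\le C(|p|+\mathbb E|p|),\qquad\big|(D^*\varphi[\xi+\zeta]-D^*\varphi[\xi])p\big|\le C|\zeta|_*\operatorname{ess\,sup}|p|.\tag{B.2}$$
By (A2), $\alpha^i$ is $1$-Lipschitz, and for $v\in U^i$,
$$c^i(v)-c^i(\alpha^i(p))-p\cdot(v-\alpha^i(p))\ge\tfrac12|v-\alpha^i(p)|^2.\tag{B.3}$$

Let $\kappa\in(0,1]$, and let $\pi_t$ be the projection of $\mathbb R^{2d}$ onto the centered ball of radius $\kappa w_t$. The *truncated system* is (2.1)–(2.4) with $p^i_t$ replaced by $\pi_t(p^i_t)$ in (2.2). In Steps 1 and 2, the constants do not depend on $\kappa$.

**Step 1: the truncated system is solvable.** Given $\bar p=(\bar p^x,\bar p^y)\in\mathbb H^2$, set $u^i=\alpha^i(\bar p^{ii})$ and solve (2.1). Put $\mathcal H^i=D^*b[S]\pi(\bar p^i)-\nabla f^i[S]$, and define $p$ by
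$$p^{ix}_t=\mathbb E_t\Big[-\eta^i_T+\int_t^T\mathcal H^{ix}_sds\Big],\qquad p^{iy}_t=\eta^i_0-\int_0^t\mathcal H^{iy}_sds-\int_0^t\mathcal H^{iz}_sdB_s.\tag{B.4}$$
For two inputs, (B.2) and Lemma A.2 give $\mathbb E|\Delta\eta|^2\le CT\|\Delta\bar p\|^2$ and
$$\mathbb E|\Delta\mathcal H_t|^2\le C\,\mathbb E|\Delta\bar p_t|^2+C(1+\kappa^2w_t^2)\,\mathbb E|\Delta S_t|^2.$$
Apply the Cauchy–Schwarz inequality to the time integrals in (B.4), and Itô's isometry to the stochastic integral. Since $T^2+T-t=1/w_t$, Lemma A.2 yields
$$\|\Delta p\|^2\le CT\,\mathbb E|\Delta\eta|^2+C\int_0^T(T^2+T-t)\,\mathbb E|\Delta\mathcal H_t|^2dt\le C(T+\kappa^2)\|\Delta\bar p\|^2.$$
For small $\kappa$ and $T$, the map $\bar p\mapsto p$ is a contraction. Its fixed point solves the truncated system.

**Step 2: a bound on the regret.** Let $(u,S,p)$ solve the original or the truncated system, and fix $i$. Put $\hat p=p^i$ in the first case and $\hat p=\pi(p^i)$ in the second. In both cases let $\check p=p^i-\pi(p^i)$.

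Let player $i$ deviate, and denote the resulting increments by $\Delta$. Then $\Delta X_0=\Delta Y_T=0$, and $\Delta X$ has no martingale part. Integration by parts gives
$$\mathbb E\big[p^{ix}_T\cdot\Delta X_T-p^{iy}_0\cdot\Delta Y_0\big]=\mathbb E\int_0^T\big(p^{ii}\cdot\Delta u^i+p^i\cdot\Delta b-\mathcal H^i\cdot\Delta S\big)dt.$$
The left side equals $-\mathbb E[\Delta h^i-r_{h^i}]$. By adjointness,
$$\mathbb E[\mathcal H^i\cdot\Delta S]=\mathbb E\big[\hat p\cdot(\Delta b-r_b)-\Delta f^i+r_{f^i}\big].$$
Consequently
$$\Delta J^i=\mathbb E\,r_{h^i}+\mathbb E\int_0^T\Big(\Delta c^i-p^{ii}\cdot\Delta u^i+r_{f^i}-\hat p\cdot r_b-(p^i-\hat p)\cdot\Delta b\Big)dt.$$
In both cases, (B.1) bounds the last two terms of the integrand in absolute value by
$$C\kappa w_t|\Delta S_t|_*^2+C|\check p_t||\Delta S_t|_*.$$
From (B.1), (B.3) and Lemma A.2 we obtain
$$\Delta J^i\ge\big(\tfrac12-CT-C\kappa\big)\|\Delta u^i\|^2-C\|\check p\|\|\Delta u^i\|.$$
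Now fix $\kappa$ so small that, for small $T$, Step 1 applies and the bracket is at least $\frac14$. Then
$$\Delta J^i\ge-C\|\check p\|^2.\tag{B.5}$$

**Step 3: the tail of the adjoint.** Write $p^i=(Q,P)$, and drop the index $i$. The vector $\hat p_t$ is $p_t$ multiplied by a factor in $[0,1]$. Hence (B.2) and (A4) give
$$|\eta|\le C,\qquad|\mathcal H_t|\le C(1+|p_t|+\mathbb E|p_t|),\qquad|\mathcal H^z_t|\le L|P_t|+C(1+|Q_t|).\tag{B.6}$$
By (B.4), $m_2:=\sup_t\mathbb E|p_t|^2$ is finite and satisfies $m_2\le C+CT(1+m_2)$. So for small $T$ we have $m_2\le C$ and $|\mathcal H_t|\le C(1+|p_t|)$.

Fix $t$ and let $I=\mathbb E_t\int_t^T(1+|p_s|^2)ds$, which is finite almost surely. For $s\ge t$, (B.4) gives
$$\mathbb E_t|Q_s|^2\le C+CTI,\qquad\mathbb E_t|P_s|^2\le3|P_t|^2+CI.$$
Integration over $s$ gives $I\le CT(1+|P_t|^2)+CTI$, and thus $I\le CT(1+|P_t|^2)$. Taking $s=t$ in the bound for $Q$, we find
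$$|Q_t|\le C+CT|P_t|.\tag{B.7}$$
By (B.6) and (B.7), $P$ satisfies the hypotheses of Lemma A.3 with $M=C$. Moreover $|p|\le C_0(1+|P|)$ for some $C_0\ge1$, so
$$|\check p_t|\le C_0(1+|P_t|)\,\mathbf 1_{\{1+|P_t|>\kappa w_t/C_0\}}.$$
Lemma A.3, (B.5) and (A.1) now give $\mathcal R(u)\le\varepsilon_{-C}$. For the original system this is (a). For the solution found in Step 1 it is (b). ∎

If no coefficient depends on $z$, then $\mathcal H^z=0$. Gronwall's lemma and (B.7) then bound $p$ by a constant. So $\check p=0$ for small $T$, and (B.5) proves Remark 1.

## Appendix C. Proofs of the lower bounds

### C.1 Proof of Lemma 3.1

Omit the superscript $\perp$, and define the even functional
$$F(v)=\Phi(v)-\tfrac12\|v\|^2+\tfrac12\|Y\|^2.$$
Lemma A.1 gives $\|Y\|^2\le\frac12\|v\|^2$ and $\|Z\|\le\|v\|$. So by (ii),
$$F(v)\le-\tfrac18\|v\|^2+\gamma\|Z\|\le2\gamma^2.\tag{C.1}$$
With (i), this shows that $G\le F^*:=\sup F\le2\gamma^2$.

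Let $(u,v)$ be any feasible pair, with regret $\epsilon$. We have
$$J^y(v;u)=-F(v)+\langle X,Y\rangle-\tfrac12\|X\|^2.$$
The average cost of two deviations $v'$ and $-v'$ is $-F(v')-\frac12\|X\|^2$. Hence
$$\epsilon\ge F^*-F(v)+\langle X,Y\rangle.$$

Next put $A_t=\mathbb E_t\int_t^TY_sds$. Since $|A|\le1$, the deviation $u'=A/2$ is feasible. Its state satisfies $\|X'\|\le\|u'\|$ and $\langle X',Y\rangle=\langle u',A\rangle$. Therefore
$$J^x(u';v)\le\tfrac12\|Y\|^2-\tfrac14\|A\|^2,\qquad J^x(u;v)\ge\tfrac12\|Y\|^2-\langle X,Y\rangle,$$
which gives $\epsilon\ge\frac14\|A\|^2-\langle X,Y\rangle$. Adding the two bounds on $\epsilon$,
$$2\epsilon\ge\big(F^*-F(v)\big)+\tfrac14\|A\|^2.\tag{C.2}$$

If $F(v)<G/2$, then $\epsilon\ge G/4\ge2^{-37}G^8\gamma^{-14}$, because $G\le2\gamma^2$.

If $F(v)\ge G/2$, then (C.1) gives $\|v\|\le8\gamma$ and $\|Z\|\ge G/(2\gamma)$. By Lemma A.1,
$$\|A\|\ge\frac{\|Z\|^4}{16\|v\|^3}\ge2^{-17}G^4\gamma^{-7},$$
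and (C.2) gives the claim again. ∎

### C.2 Proof of Lemma 3.2

Let $\varsigma(z)=\sqrt{1+|z|^2}-1$. Then $g(0,z)=L\varsigma(z)$ and $0\le\varsigma(z)\le\min\{\frac12|z|^2,|z|\}$. Also $\varsigma(z)\ge\frac14$ when $|z|\ge\frac34$.

For a progressive process $\theta$ with $|\theta|\le L$, let $P^\theta$ be the stochastic exponential of $-\int\theta\cdot dB$. Itô's formula for $P^\theta Y^\parallel$ gives
$$\Phi(v)=\mathbb E\int_0^TP^\theta_t\big(g(Z^\parallel_t,Z^\perp_t)-\theta_t\cdot Z^\parallel_t\big)dt.\tag{C.3}$$

**Condition (ii).** Choose $\theta=\int_0^1\nabla_{z^\parallel}g(rZ^\parallel,Z^\perp)\,dr$. Then $\Phi(v)=L\,\mathbb E\int_0^TP^\theta\varsigma(Z^\perp)dt$. Let $\kappa=\min\{1,1/(4L)\}$, and split the integral according to whether $P^\theta\le\kappa w$. By Lemma A.1,
$$\Phi(v)\le\tfrac18\|v\|^2+L\big\|P^\theta\mathbf 1_{\{P^\theta>\kappa w\}}\big\|\,\|Z^\perp\|.$$
For all $T\le1$ we have $\|P^\theta\|^2\le e^{L^2}$, which gives (ii) with a finite $\gamma$. For small $T$, Lemma A.3 with $M=1$ applies uniformly in $\theta$. Together with (A.1), it gives (ii) with $\gamma^2=\varepsilon_{-C}$.

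**Condition (i).** Let $0<\delta<T$, and put
$$\tau=T-\delta,\qquad\nu=\min\Big\{\frac18,\frac1{2L}\Big\},\qquad R=\frac8{L\nu\delta},\qquad\Omega_0=\big\{e^{-L\beta_\tau-L^2\tau/2}\ge R\big\}.$$
Let $\rho=T\wedge\inf\{t\ge\tau:|\beta_t-\beta_\tau|=\delta\}$. The martingale
$$W_t=\mathbf 1_{\Omega_0}(\beta_{t\wedge\rho}-\beta_{t\wedge\tau})/\delta$$
is bounded by $1$. So $v^0=-W$ is feasible, and
$$Y^\perp_t=(T-t)W_t,\qquad Z^\perp_t=\mathbf 1_{\Omega_0}\mathbf 1_{(\tau,\rho]}(t)\,\frac{T-t}{\delta}\,e,\qquad\|v^0\|^2\le\delta\,\mathbb P(\Omega_0).$$

Now choose $\theta=\nabla_{z^\parallel}g(0,Z^\perp)$, and let $d\mathbb Q=P^\theta_T\,d\mathbb P$. By convexity of $g$ and (C.3),
$$\Phi(v^0)\ge L\,\mathbb E^{\mathbb Q}\int_0^T\varsigma(Z^\perp_t)dt.$$
On $[0,\tau]$ we have $\theta=Le$, so $\mathbb Q(\Omega_0)\ge R\,\mathbb P(\Omega_0)$.

Under $\mathbb Q$, $\beta$ is a Brownian motion plus a drift bounded by $L$. On $[\tau,\tau+\nu\delta^2]$ the drift moves $\beta$ by at most $\delta/2$. By Doob's inequality, the Brownian part moves by $\delta/2$ or more with conditional probability at most $4\nu\le\frac12$. Thus
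$$\mathbb Q(\rho\ge\tau+\nu\delta^2\mid\mathcal F_\tau)\ge\tfrac12.$$
On the same interval, $(T-t)/\delta\ge\frac34$. It follows that
$$\Phi(v^0)\ge\frac{L\nu\delta^2}{8}\,R\,\mathbb P(\Omega_0)=\delta\,\mathbb P(\Omega_0).\tag{C.4}$$
So (i) holds with $G=\frac12\delta\,\mathbb P(\Omega_0)>0$.

For small $T$, take $\delta=T/\log(1/T)$. Then $\log R=\Lambda_T+O(1)$ and $\sqrt{T/\tau}=1+O(1/\log\frac1T)$. The probability $\mathbb P(\Omega_0)$ is the standard Gaussian tail at
$$x=\frac{\log R+L^2\tau/2}{L\sqrt\tau}>0,\qquad\text{and}\qquad x+1\le\frac{\Lambda_T+C}{L\sqrt T}.$$
This tail is at least $(2\pi)^{-1/2}e^{-(x+1)^2/2}\ge(2\pi)^{-1/2}\varepsilon_C$. By (A.1), $G\ge\varepsilon_{C+1}$. Enlarging $C$ makes one constant work in both conditions. ∎

### C.3 Proof of Theorem 2

The game of Section 3.1 satisfies (A1)–(A4) for some $K_L$. For $u=v=0$, its state is $S=0$. The processes
$$p^{xx}=p^{xy}=p^{yx}=0,\qquad p^{yy}_t=\big(e^{-L\beta_t-L^2t/2},\,0\big)$$
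solve (2.3) with $q^i=0$, and (2.4) holds. So $(0,0)$ is a Pontryagin pair.

Lemmas 3.1 and 3.2 give $\Gamma>0$ for every $T\le1$. For small $T$ they give, with (A.1),
$$\Gamma\ge2^{-37}\varepsilon_C^8\,\varepsilon_{-C}^{-7}\ge\varepsilon_{15C+1}.\qquad∎$$

### C.4 Proof of Proposition 4

**(a)** Here $\Phi(v)=-\mathbb E[\xi Y^\parallel_0]$, and (C.3) holds with $\xi P^\theta$ in place of $P^\theta$. Conditioning on $\mathcal F_0$ gives $\|\xi P^\theta\|^2\le3e^{L^2}$. So (ii) holds with $\gamma^2=3L^2e^{L^2}$.

For (i), use the control $v^0$ above with $\delta=T$, $\tau=0$ and $\Omega_0=\{\xi\ge R\}$. The proof of (C.4) applies conditionally on $\mathcal F_0$, with the factor $R$ now supplied by $\xi$. It gives $G=\frac12TR^{-3}$, a constant multiple of $T^4$. Lemma 3.1 yields $\Gamma\ge cT^{32}$.

**(b)** Let $n=64/T^2$, let $\rho=\inf\{t:|\beta_t|=1/n\}$, and put $\vartheta_t=n\beta_{t\wedge\rho}$. Then $|\vartheta|\le1$ and $\mathbb E\rho=n^{-2}$.

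Modify the game of Section 3.1 by setting $g=h^y=0$ and $dX^\parallel_t=\varsigma(Z^\perp_t)\,d\beta_t$, and by adding $-\vartheta_tx^\parallel$ to $f^y$. The costs have the form (3.2), with the even functional
$$\Phi(v)=\mathbb E\int_0^T\vartheta_tX^\parallel_t\,dt=n\,\mathbb E\int_0^{T\wedge\rho}(T-t)\,\varsigma(Z^\perp_t)\,dt.$$
The Cauchy–Schwarz inequality gives (ii) with $\gamma=T$.

The control $v^0_t=-\beta_{t\wedge\rho}/T$ is feasible, with
$$Z^\perp_t=\mathbf 1_{\{t\le\rho\}}\frac{T-t}{T}\,e,\qquad\|v^0\|^2\le\frac1{n^2T}=2^{-12}T^3.$$
Doob's inequality gives $\mathbb P(\rho\ge1/(2n^2))\ge\frac12$. Since $1/(2n^2)\le T/4$,
$$\Phi(v^0)\ge n\cdot\frac{3T}4\cdot\frac14\cdot\frac1{2n^2}\cdot\frac12=3\cdot2^{-12}T^3.$$
So (i) holds with $G=2^{-11}T^3$, and Lemma 3.1 yields $\Gamma\ge2^{-125}T^{10}$. ∎

## References

[1] F. Antonelli. Backward-forward stochastic differential equations. *Ann. Appl. Probab.* 3, 1993.

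[2] A. Aurell. Mean-field type games between two players driven by backward stochastic differential equations. *Games* 9, 2018.

[3] A. Aurell and B. Djehiche. Modeling tagged pedestrian motion: a mean-field type game approach. arXiv:1801.08777.

[4] P. Bank, H. M. Soner and M. Voß. Hedging with temporary price impact. *Math. Financ. Econ.* 11, 2017.

[5] R. Carmona and F. Delarue. *Probabilistic Theory of Mean Field Games with Applications I–II*. Springer, 2018.

[6] Y. Chen, B. Djehiche and S. Hamadène. Mean-field backward-forward stochastic differential equations and nonzero sum stochastic differential games. arXiv:1904.06193.

[7] Z. Chen and L. Epstein. Ambiguity, risk, and asset returns in continuous time. *Econometrica* 70, 2002.

[8] N. El Karoui, S. Peng and M. C. Quenez. Backward stochastic differential equations in finance. *Math. Finance* 7, 1997.

[9] C. Frei and G. dos Reis. A financial market with interacting investors: does an equilibrium exist? *Math. Financ. Econ.* 4, 2011.

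[10] M. Fujii. Probabilistic approach to mean field games and mean field type control problems with multiple populations. arXiv:1911.11501.

[11] Z. Huang. Mean field games with forward-backward state dynamics: maximum principle and well-posedness. arXiv:2612.25233.

[12] R. R. Kallman and G.-C. Rota. On the inequality $\|f'\|^2\le4\|f\|\|f''\|$. In *Inequalities II*, Academic Press, 1970.

[13] M. Kohlmann and X. Y. Zhou. Relationship between backward stochastic differential equations and stochastic controls: a linear-quadratic approach. *SIAM J. Control Optim.* 38, 2000.

[14] T. Pham and J. Zhang. Two person zero-sum game in weak formulation and path dependent Bellman–Isaacs equation. arXiv:1209.6605.

[15] S. Wang. Universal existence and generic uniqueness for quadratic BSDE systems in a two-player stochastic differential game. arXiv:2609.29762.
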